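# HyperFeatureAttention versus Softmax Self-Attention: A Tight Trade-off between Heads and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperFeatureAttention (Ustaomeroglu & Qu, 2025) scores a pair of tokens by a product of $A$ inner products, each of dimension $r$. It was proposed because linear self-attention needs exponentially many parameters to do the same. We determine how much of this advantage survives against ordinary softmax attention. On the categorical tasks that motivated the module, the exponential gap disappears: $A+1$ softmax heads of dimension $Ar$ suffice. For vector-valued features a superpolynomial gap remains, with the square root of the original exponent. When $(4A)^4\le r\le 2^A$, the smallest softmax layer that approximates every linear HyperFeatureAttention head to arbitrary accuracy has size $2^{\Theta(\sqrt{A\log r})}$, where size is the number of heads times their dimension. Linear attention needs size $r^A$. The lower bound holds on sequences of length two, with unbounded weights and an arbitrary query, key and value for every token. Its proof extends the method of shifted partial derivatives from scores of low degree to scores of low rank.

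## 1. Introduction

An attention head compares two tokens through one inner product. Many interactions instead depend on several comparisons at once, such as whether two agents have opposing species, compatible policies and crossing paths. Ustaomeroglu & Qu (2025) introduced *HyperFeatureAttention* (HFA) for such couplings. The module multiplies $A$ score matrices entrywise, and they argue that this saves an exponential factor over self-attention.

The existing theory leaves three gaps.

(i) The saving is measured against *linear* self-attention, whose score matrix has low rank. A softmax attention matrix can have full rank, so that argument does not apply to the baseline used in practice.

(ii) Lower bounds for softmax attention commonly use an information bottleneck, such as few bits of precision or keys of lower dimension than the tokens. A superpolynomial separation from HFA must handle heads much wider than a token.

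(iii) A fair baseline may choose its own embedding, and so may compute any features of a token before comparing it with another.

In this work we close these gaps for a single layer, with matching bounds. For $(4A)^4\le r\le 2^A$, the sizes are as follows.

| Architecture | Size for one linear HFA head |
|---|---|
| HyperFeatureAttention | $Ar$ |
| Softmax self-attention | $2^{\Theta(\sqrt{A\log r})}$ |
| Linear self-attention | $r^A=2^{A\log r}$ |

Our contributions are the following.

- In Section 3, we simulate HFA with softmax heads. Categorical features need only $A+1$ heads. In general, $2^{\lceil A/t\rceil}$ heads of dimension $\lceil A/t\rceil r^t$ suffice for every $t$.
- In Section 4, we prove the main result, a matching lower bound on this trade-off. To our knowledge it is the first superpolynomial separation of HFA from softmax attention.
- In Section 5, we extend both bounds to layers followed by an arbitrary continuous readout, when one layer must serve all sequence lengths.

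**Related Works.**

**Products of Attention Scores.** Ustaomeroglu & Qu (2025, Section 5 and Appendix F) compare HFA with one layer of linear attention and argue informally against two such layers. Ackermann et al. (2026) use the same product of scores and study its rank ceiling $r^A$. Opazo (2026) proves exponential lower bounds on the feature rank of nonnegative kernel attention. In these results the architecture being bounded has finite feature rank.

**Limitations of Softmax Attention.** Sanford et al. (2023) prove communication lower bounds at bounded precision, and Rajaraman et al. (2026) study the number of heads needed for Boolean functions. Closest to our work, Amsel et al. (2024) show that nearest-neighbor search can require exponentially many heads when keys are linear projections of rank below the token dimension. They obtain explicit error bounds, which we do not. Our bound allows nonlinear keys and head dimensions superpolynomially larger than the token dimension.

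**Algebraic Complexity.** Kayal (2012) used shifted partial derivatives to show that $\xi_1\cdots\xi_A$ needs $2^{\Omega(A/t)}$ summands as a sum of powers of degree-$t$ polynomials. We build on his argument, but our scores have no degree bound. Our use of unbalanced degrees is inspired by Limaye et al. (2021); see also Amireddy et al. (2022). The constructions use classical identities: inclusion–exclusion (Ryser, 1963; Fischer, 1994), applied to groups of factors as in Gupta et al. (2016), together with Ben-Or's interpolation and Newton's identities (see Shpilka & Wigderson, 2001).

## 2. Preliminaries

Let $\mathcal S$ be a finite vocabulary and $(\mu_1,\dots,\mu_L)$ a sequence of its elements. A function of two arguments has *rank at most $m$* if it can be written as $\sum_{l=1}^m\alpha_l(x)\beta_l(y)$. We write $\log$ for the base-2 logarithm.

**Linear HyperFeatureAttention.** An *$(A,r)$-head* consists of maps $\mathbf q_a,\mathbf k_a:\mathcal S\to\mathbb R^r$ for $a=1,\dots,A$ and a value map $w:\mathcal S\to\mathbb R$. Its output at position $i$ is
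$$\mathrm{HFA}_i=\sum_{j=1}^L\ \prod_{a=1}^A\langle \mathbf q_a(\mu_i),\mathbf k_a(\mu_j)\rangle\; w(\mu_j).\tag{1}$$
This is one output coordinate of the linear HFA of Ustaomeroglu & Qu, with score matrices $\mathbf C^{(a)}$ of rank at most $r$.

**Softmax Self-Attention.** An *$(H,m)$-layer* has scores $f_h:\mathcal S\times\mathcal S\to\mathbb R$ of rank at most $m$, values $v_h:\mathcal S\to\mathbb R$, and constants $b_h\ge0$. Its output is
$$\mathrm{SA}_i=\sum_{h=1}^H\frac{\sum_j e^{f_h(\mu_i,\mu_j)}v_h(\mu_j)}{b_h+\sum_j e^{f_h(\mu_i,\mu_j)}},\tag{2}$$
and its *size* is $Hm$. Queries, keys and values are arbitrary functions of the token, so (2) includes every embedding and every token-wise network applied before attention. The choice $b_h=0$ gives the usual softmax. A positive $b_h$ is an attention sink (Xiao et al., 2024), equivalent to a start token of value zero. It lets a normalized head approach an unnormalized sum such as (1).

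**Definition 2.1 (Simulation).** The pair $(H,m)$ *simulates* $(A,r)$ if the following holds for every finite vocabulary, every $(A,r)$-head, every $L_0$ and every $\varepsilon>0$: some $(H,m)$-layer is within $\varepsilon$ of the head at all positions of all sequences of length at most $L_0$.

The weights may diverge as $\varepsilon\to0$. A lower bound on simulation is therefore stronger than a lower bound on exact representation.

**Linear Self-Attention.** Without the softmax, the required size is exactly $r^A$. Kronecker products give one head of that dimension. Conversely, subtracting the outputs on $(\mu)$ and $(\mu,\nu)$ leaves a function of rank at most $Hm$, while the product in (1) can have rank $r^A$.

## 3. Representing Feature Couplings with Softmax Attention

We begin with the tasks for which HFA was designed, where each factor compares two categorical features.

**Theorem 3.1 (Categorical Features).** *Let $\phi_a,\phi'_a$ be features on $\mathcal S$ that take at most $r$ values each, and let $F_a$ be arbitrary real functions. Then $(A+1,Ar)$-layers approximate*
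$$\sum_j\prod_{a=1}^A F_a\big(\phi_a(\mu_i),\phi'_a(\mu_j)\big)\,w(\mu_j)$$
*to arbitrary accuracy on sequences of bounded length.*

The scores in this construction are bilinear in the concatenated one-hot embedding that HFA uses. If $w$ is itself a product of $A$ single-feature functions, we may treat these as further factors. Then $2A+1$ heads suffice, with all maps linear in that embedding.

**Example (Non-Identical Colliding Agents).** The value function in Appendix F of Ustaomeroglu & Qu (2025) is a sum of three products, each over species, policy and position. Twelve softmax heads approximate it. Their dimension is the sum of the three alphabet sizes, rather than their product.

For general heads, dimension can be exchanged for heads.

**Theorem 3.2 (Vector-Valued Features).** *Each of the following pairs simulates $(A,r)$:*

*(a) $H=2^{\lceil A/t\rceil}$ and $m=\lceil A/t\rceil\,r^t$, for any integer $t\ge1$;*

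*(b) $H=A+1$ and $m=A\binom{A+r}{r}$.*

Both theorems are proved in Appendix B. Part (b) gives polynomial size whenever $r$ is constant, so a superpolynomial separation needs $r$ to grow with $A$.

## 4. Lower Bound and Separation

**Setup and Notation.** Let $n=Ar$, and split $x\in\mathbb R^n$ into blocks $x^{(1)},\dots,x^{(A)}\in\mathbb R^r$. On a vocabulary $\Omega\subset[0,1]^n$, the *block head* is the $(A,r)$-head with $\mathbf q_a(x)=\mathbf k_a(x)=x^{(a)}$ and $w\equiv1$. Its score is
$$K(x,y)=\prod_{a=1}^A\langle x^{(a)},y^{(a)}\rangle .$$

### 4.1 Heads versus Dimension

**Theorem 4.1 (Trade-off).** *Let $r\ge128A^3$. There are a finite vocabulary $\Omega\subset[0,1]^n$ and an $\varepsilon_0>0$ with the following property. If an $(H,m)$-layer is within $\varepsilon_0$ of the block head on all sequences of length two, then for every integer $t\ge1$,*
$$Hm\ \ge\ \frac1{64}\Big(\frac{r}{64A^3}\Big)^{t+1}\qquad\text{or}\qquad H\ \ge\ \frac{e^{A/(36t)}}{30A^2}.\tag{3}$$

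For fixed $A$ and large $r$, Theorem 3.2(a) uses $2^{\lceil A/t\rceil}$ heads of dimension $O(r^t)$. Theorem 4.1 shows that $2^{\Omega(A/t)}/(30A^2)$ heads remain necessary at every dimension $o(r^{t+1})$.

### 4.2 Total Size

**Corollary 4.2 (Tight Separation).** *For $(4A)^4\le r\le2^A$, the least $Hm$ over all pairs that simulate $(A,r)$ is $2^{\Theta(\sqrt{A\log r})}$, with absolute implied constants.*

For instance, at $r=A^5$ the HFA head has size $A^6$. Softmax attention needs size $2^{\Theta(\sqrt{A\log A})}$, and linear attention needs $2^{\Theta(A\log A)}$.

### 4.3 Discussion

Suppose first that every score has degree at most $t$ in $x$. Rescale block $a$ of $x$ by a variable $\xi_a$. The target becomes a multiple of $\xi_1\cdots\xi_A$, and Kayal's argument applies.

The difficulty is that low rank places no limit on degree. We cannot remove the high-degree features by restricting to their common zeros, because there may be far more features than variables. We therefore substitute commuting *matrices* for $x$ and $y$. The $x$ variables add particles to a sparsely occupied system, and the $y$ variables remove them. A term with a factor of excess degree in $x$ then passes through a space with fewer particles, which is much smaller. The target $K$ keeps at least half of the full rank. Appendix C carries this out.

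This argument concerns Taylor coefficients, while an embedding of a finite vocabulary has no derivatives. Appendix D uses a theorem of Chernikov & Starchenko (2018) to replace arbitrary embeddings by piecewise smooth ones of bounded complexity. Appendix E combines the two steps.

The result has two quantitative limits. We give no bounds on $|\Omega|$ or $1/\varepsilon_0$, so smaller layers are not excluded at a fixed tolerance. Also, the constants in (3) make it informative only for large $A$.

## 5. Extension to Nonlinear Readouts

A Transformer block follows attention with a feed-forward network. On two tokens such a network could compute $K$ directly, so we now ask one layer to serve all lengths. A *readout layer* has $H$ heads as in (2), with values in $\mathbb R^m$ and separate outputs $o_1,\dots,o_H$. It returns $\psi_{\mu_i}(o_1,\dots,o_H)$, where each $\psi_\mu$ is any continuous function.

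**Theorem 5.1 (Nonlinear Readouts).** *Suppose readout layers must approximate $\mathrm{HFA}_i/L$ uniformly over sequences of all lengths. Then the pairs in Theorem 3.2(a) achieve arbitrary accuracy, and for $r\ge128A^3$ every pair that does so satisfies (3). Hence Corollary 4.2 holds in this model too.*

**Remark 5.2 (Softmax HFA).** The version of HFA used in experiments applies a softmax to the product of scores. Any pair that simulates all such heads also satisfies (3) when $r\ge128A^3$; see Appendix E. We claim no matching construction for that version.

## 6. Conclusion

The exponential advantage of linear HyperFeatureAttention depends on the baseline being linear. Against softmax attention it is at most polynomial for categorical features. For vector-valued features in the range of Corollary 4.2, the cost of simulation is $2^{\Theta(\sqrt{A\log r})}$, whatever embedding the softmax layer uses. Two questions remain open here: whether this separation holds at inverse-polynomial error, and whether it survives several softmax layers.

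## A. Notation and Definitions

We write $[A]=\{1,\dots,A\}$ and $\sigma(z)=1/(1+e^{-z})$. Given an activation $\varphi\in\{\exp,\sigma\}$, an *$(H,m)$-expansion* is a function
$$c(x)+\sum_{h=1}^H g_h(x,y)\,\varphi\big(f_h(x,y)\big)$$
in which $c$ is arbitrary and all $f_h,g_h$ have rank at most $m$.

A polynomial in $\mathbb R[x,y]$ has *bidegree* $(i,j)$ if it is homogeneous of degree $i$ in $x$ and $j$ in $y$. We write $[F]_{i,j}$ for the part of $F$ of that bidegree. For a polynomial of rank at most $m$, the factors $\alpha_l(x)$ and $\beta_l(y)$ are polynomials.

## B. Proofs of Theorems 3.1 and 3.2

Give head $h$ the score $f_h$, the sink $b$ and the value $b\,c_hw$. As $b\to\infty$, the output (2) tends to
$$\sum_j\Big(\sum_hc_he^{f_h(\mu_i,\mu_j)}\Big)w(\mu_j).$$
There are finitely many sequences of length at most $L_0$. It therefore suffices to write the target score as a pointwise limit of sums $\sum_{h\le H}c_he^{f_h}$, with each $f_h$ of rank at most $m$.

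*Proof of Theorem 3.1.* Choose distinct $\tau_0,\dots,\tau_A$ larger than every $|F_a|$. The polynomial $\tau\mapsto\prod_a(\tau+F_a)$ has degree $A$. Lagrange interpolation at $\tau=0$ gives constants $c_h$, depending only on the nodes, such that
$$\prod_aF_a=\sum_{h=0}^Ac_h\exp\Big(\sum_a\ln(\tau_h+F_a)\Big).$$
Each $\ln(\tau_h+F_a)$ is given by an $r\times r$ table, so each exponent has rank at most $Ar$. ∎

*Proof of Theorem 3.2.* Let $z_a=\langle\mathbf q_a,\mathbf k_a\rangle$.

(a) Split the factors into $G=\lceil A/t\rceil$ groups of size at most $t$. The product $M_g$ over group $g$ has rank at most $r^t$. As $\eta\to0$,
$$\eta^{-G}\sum_{T\subseteq[G]}(-1)^{G-|T|}\exp\Big(\eta\sum_{g\in T}M_g\Big)=\prod_{g}\frac{e^{\eta M_g}-1}{\eta}\longrightarrow\prod_az_a .$$

(b) Let $P_\tau=\sum_a\sum_{j=1}^A(-1)^{j-1}(\tau z_a)^j/j$. Its $a$-th summand is a polynomial of degree at most $A$ in $\mathbf q_a$, so $P_\tau$ has rank at most $A\binom{A+r}r$. Since $e^{P_\tau}=\prod_a(1+\tau z_a)+O(\tau^{A+1})$, the $A$-th finite difference gives
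$$\frac1{A!\,\eta^A}\sum_{h=0}^A(-1)^{A-h}\binom Ah e^{P_{h\eta}}\longrightarrow\prod_az_a .\qquad∎$$

## C. A Rank Measure for Low-Rank Scores

Throughout this section $r\ge128A^3$ and $t$ is an integer with $1\le t\le A/6$. Set
$$s=\Big\lfloor\frac A{6t}\Big\rfloor,\qquad p=32A^3,\qquad\theta=\frac{64A^3}r\le\frac12 .$$
Then $(A+1)p/n\le\theta$ and $p/n\le1/4$.

**The Particle Space.** Give each coordinate $c\in[n]$ an upper and a lower slot. Let $V_j$ be the real vector space whose basis *states* are the ways to fill exactly $j$ of these $2n$ slots.

The variable $x_c$ acts by filling upper slot $c$, and gives zero if that slot is already filled. The variable $y_c$ acts by emptying lower slot $c$, and gives zero if that slot is already empty. Distinct variables act on distinct slots, so they commute. Thus $\mathbb R[x,y]$ acts on $\bigoplus_jV_j$, and a polynomial of bidegree $(i,j)$ maps $V_p$ to $V_{p+i-j}$. For $1\le j\le p$,
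$$\frac{\dim V_{j-1}}{\dim V_j}=\frac j{2n-j+1}\le\frac pn.\tag{4}$$

**Lemma C.1.** *The operator $K:V_p\to V_p$ has rank at least $\frac12\dim V_p$.*

*Proof.* Call a coordinate *single* in a state if exactly one of its slots is filled. The operator $x_cy_c$ moves a particle from lower slot $c$ to upper slot $c$, and gives zero if this is impossible. Hence $z_a=\langle x^{(a)},y^{(a)}\rangle$ preserves the number of particles at every coordinate.

Fix a state except for the positions of the particles in the $u$ single coordinates of block $a$. On the resulting $2^u$-dimensional space, $z_a$ is the raising operator $U$ of the Boolean lattice. On level $j$ we have the standard identity $U^\top U-UU^\top=(u-2j)I$ (see Proctor, 1982). So $U$ is injective on level $j$ when $j<u/2$, and maps level $j$ onto level $j+1$ when $j\ge u/2$. Its kernel therefore has dimension
$$\binom u{\lceil u/2\rceil}\le\frac{2^u}{\sqrt{u+1}}.$$

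Now consider the span of the states with exactly $v$ single coordinates in total. It is invariant under every $z_a$. For a uniformly random such state, $u$ is hypergeometric, and
$$\mathbb E\frac1{u+1}=\sum_u\frac{\binom{r+1}{u+1}\binom{n-r}{v-u}}{(r+1)\binom nv}\le\frac{n+1}{(r+1)(v+1)}\le\frac A{v+1}.$$
By Jensen's inequality, the kernel of $z_a$ occupies at most a fraction $\sqrt{A/(v+1)}$ of this span. Nullity is subadditive under composition. So for $v\ge p/2=16A^3$, the kernel of $K=\prod_az_a$ occupies at most a fraction $1/4$.

Finally, a uniform state of $V_p$ has on average $p(p-1)/(2n-1)\le p^2/(2n)$ particles in doubly filled coordinates. Markov's inequality gives $\mathbb P(v<p/2)\le p/n\le1/4$. The rank of $K$ is thus at least $(3/4)^2\dim V_p$. ∎

**The Measure.** Introduce variables $\xi_1,\dots,\xi_A$, and for $F\in\mathbb R[x,y]$ put
$$\widehat F=F(\xi_1x^{(1)},\dots,\xi_Ax^{(A)},y).$$
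This map is a ring homomorphism. For $S\subseteq[A]$ let $\partial_S=\prod_{a\in S}\partial/\partial\xi_a$. Bidegrees always refer to $(x,y)$, so $\partial_S$ commutes with $[\,\cdot\,]_{i,j}$.

Let $\Xi_j$ be the space of forms of degree $j$ in $\xi$. Set $\lambda=\lceil2A/s\rceil\le3A/s$ and $\Lambda=(A-1)(\lambda-1)\ge A$. For $1\le j\le\Lambda$,
$$\frac{\dim\Xi_{j-1}}{\dim\Xi_j}=\frac j{j+A-1}\le1-\frac1\lambda,\tag{5}$$
with equality at $j=\Lambda$. For $F$ of bidegree $(A,A)$, define
$$\Phi_F:\bigoplus_{|S|=s}\Xi_{\Lambda-A+s}\otimes V_p\to\Xi_\Lambda\otimes V_p,\qquad(\omega_S)\mapsto\sum_S(\partial_S\widehat F)\,\omega_S,$$
and
$$\Gamma(F)=\frac{\operatorname{rank}\Phi_F}{\dim\Xi_\Lambda\cdot\dim V_p}.$$
Since $\Phi_F$ is linear in $F$, the measure $\Gamma$ is subadditive and lower semicontinuous.

**Lemma C.2 (The Target).** $\Gamma(K)\ge1/4$.

*Proof.* We have $\widehat K=\xi_1\cdots\xi_AK$. So the image of $\Phi_K$ contains $\xi^\beta\otimes KV_p$ for every monomial $\xi^\beta$ of degree $\Lambda$ that omits at most $s$ variables. By the equality case of (5), a uniform monomial omits a given variable with probability $1/\lambda$. It therefore omits $A/\lambda\le s/2$ variables on average, and at least half of all monomials qualify. Now apply Lemma C.1. ∎

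**Lemma C.3 (Unbalanced Products).** *Let $P$ and $Q$ have bidegrees $(i,j)$ and $(A-i,A-j)$. If $\delta=i-j\ge\min(i,s)$, then $\Gamma(PQ)\le\theta^\delta$.*

*Proof.* By the product rule,
$$\Phi_{PQ}(\omega)=\sum_T(\partial_T\widehat P)\sum_{S\supseteq T}(\partial_{S\setminus T}\widehat Q)\,\omega_S .$$
Only sets with $|T|\le\min(i,s)$ contribute, and there are at most $(A+1)^\delta$ of them. The inner sum lies in $\Xi_{\Lambda-i+|T|}\otimes V_{p-\delta}$. By (4), this space has dimension at most $(p/n)^\delta\dim\Xi_\Lambda\dim V_p$. Hence $\Gamma(PQ)\le((A+1)p/n)^\delta\le\theta^\delta$. ∎

**Lemma C.4 (One Head).** *Let $f,g\in\mathbb R[x,y]$ have rank at most $m$, and let $\chi$ be any univariate polynomial. Then*
$$\Gamma\big([g\,\chi(f)]_{A,A}\big)\le4m\,\theta^{t+1}+3A^2e^{-s/6}.$$

*Proof.* **Step 1: Remove high degrees.** Obtain $\bar f,\bar g$ from $f,g$ by deleting all terms of $x$-degree greater than $t$. The rank decompositions of $f$ and $g$ involve at most $2m$ polynomials in $x$. Their homogeneous parts of degree greater than $t$ generate an ideal that contains $f-\bar f$ and $g-\bar g$. It therefore contains $g\chi(f)-\bar g\chi(\bar f)$.

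The $(A,A)$-part of this difference is a sum of products $PQ$, one for each generator $P$ of bidegree $(i,0)$ with $t<i\le A$. There are at most $2m$ generators for each $i$. By Lemma C.3, this part has measure at most
$$2m\sum_{i>t}\theta^i\le4m\theta^{t+1}.$$

**Step 2: Remove high powers of unbalanced terms.** Absorb the constant term of $\bar f$ into $\chi$. Write the rest as $f_0+f_++f_-$, collecting the terms whose $x$-degree is respectively equal to, greater than, and less than their $y$-degree. Expanding $\chi$ gives
$$\bar g\,\chi(f_0+f_++f_-)=f_+^sG_++f_-^sG_-+\sum_jR_jf_0^j .$$
Here $G_\pm$ are polynomials, and each $R_j$ is a linear combination of products $\bar gf_+^lf_-^{l'}$ with $l,l'<s$. In particular, $R_j$ has $x$-degree at most $2st$.

Every term of $f_+^s$ has an excess of at least $s$ in its $x$-degree. So $[f_+^sG_+]_{A,A}$ is a sum of at most $A^2$ products
$$[f_+^s]_{i,j}\,[G_+]_{A-i,A-j},\qquad i-j\ge s.$$
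Each has measure at most $\theta^s$ by Lemma C.3. The same holds for $[f_-^sG_-]_{A,A}$, where the factor taken from $G_-$ has the excess in $x$. Together these contribute at most $2A^2\theta^s\le2A^2e^{-s/6}$.

**Step 3: Bound the remainder.** This step adapts Kayal's argument. Let $F=[\sum_jR_jf_0^j]_{A,A}$. For any polynomial $R$ in $x,y,\xi$,
$$\partial_{\xi_a}\big(R\widehat f_0^{\,j}\big)=(\partial_{\xi_a}R)\,\widehat f_0^{\,j}+jR\,(\partial_{\xi_a}\widehat f_0)\,\widehat f_0^{\,j-1}.$$
Each derivative thus raises the $x$-degree of the coefficients by at most $t$. For $|S|=s$ we obtain $\partial_S\widehat F=[\sum_jR_{S,j}\widehat f_0^{\,j}]_{A,A}$, where each $R_{S,j}$ has $x$-degree at most $3st\le A/2$.

All terms of $f_0$ have equal and positive degrees in $x$ and $y$. Hence
$$\partial_S\widehat F=\sum_{A/2\le\ell\le A}\ \sum_{j=1}^{\ell}\ [\widehat f_0^{\,j}]_{\ell,\ell}\;[R_{S,j}]_{A-\ell,A-\ell}.$$
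The factor $[\widehat f_0^{\,j}]_{\ell,\ell}$ does not depend on $S$ and is homogeneous of degree $\ell$ in $\xi$. So the image of $\Phi_F$ lies in the sum of the at most $A^2$ spaces
$$[\widehat f_0^{\,j}]_{\ell,\ell}\,(\Xi_{\Lambda-\ell}\otimes V_p).$$
By (5), $\Gamma(F)\le A^2(1-1/\lambda)^{A/2}\le A^2e^{-s/6}$. Adding the three steps proves the lemma. ∎

## D. From Arbitrary Embeddings to Polynomials

*Definable* means first-order definable in $(\mathbb R,+,\cdot,<,\exp)$. This structure is o-minimal (Wilkie, 1996). A *definable family* consists of the sets or maps obtained from one formula by varying its real parameters. We use four published facts. The first two follow from definable choice and $C^j$ cell decomposition (van den Dries, 1998, Chapters 3, 6 and 7).

**(F1)** A point can be selected from every nonempty fiber of a definable set by a definable map. For every $j$, almost every point of the domain of a definable map has a neighborhood inside the domain on which the map is $C^j$.

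**(F2)** For a definable family of functions on a cube there is a constant $C$ with the following property. For each member, every axis-parallel segment splits into finitely many points and at most $C$ intervals on which that member is $C^1$ and monotone.

**(F3)** (Chernikov & Starchenko, 2018, Theorem 3.1, with Section 2.3.1 and Fact 2.19.) For a definable relation $\mathcal R$ there are $\delta>0$ and two definable families of sets with the following property. For any finitely supported probability measures $\pi,\pi'$, the families have members $\mathcal A,\mathcal B$ with $\pi(\mathcal A),\pi'(\mathcal B)\ge\delta$ such that $\mathcal A\times\mathcal B$ is contained in $\mathcal R$ or disjoint from it.

**(F4)** (The Vapnik–Chervonenkis theorem; ibid., Facts 2.12 and 2.19.) Given finitely many definable families of subsets of $[0,1]^n$ and $\delta>0$, some finitely supported probability measure agrees with Lebesgue measure to within $\delta/2$ on every member.

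**Lemma D.1.** *Let $E_1,E_2,\dots$ belong to one definable family of functions on a unit cube. If $E_l\to0$ in measure, then so does every partial derivative of fixed order.*

*Proof.* Set a derivative to zero where it does not exist. First derivatives then form a definable family, so by induction it suffices to treat one derivative.

On each interval from (F2), the set $\{|E_l|\le\eta\}$ is a subinterval on which $\int|\partial E_l|\le2\eta$. Fubini's theorem gives, for every $\tau>0$,
$$\operatorname{vol}\{|\partial E_l|\ge\tau\}\le\operatorname{vol}\{|E_l|>\eta\}+2C\eta/\tau .$$
Let $l\to\infty$ and then $\eta\to0$. ∎

**Lemma D.2.** *Fix $A,r,H,m$ and $\varphi\in\{\exp,\sigma\}$. There is a finite $\Omega\subset[0,1]^n$ with the following property. If $K$ is a limit of $(H,m)$-expansions on $\Omega\times\Omega$, then $K$ is a coefficientwise limit of polynomials*
$$\sum_{h=1}^H[g_h\,\chi_h(f_h)]_{A,A},$$
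*where $f_h,g_h$ are polynomials of rank at most $m$ and the $\chi_h$ are univariate polynomials.*

*Proof.* **Step 1: Choose the vocabulary.** A *query record* is a tuple $(x,\varepsilon,c,(\alpha_h,\alpha_h')_h)$ and a *key record* is a tuple $(y,(\beta_h,\beta'_h)_h)$, with all $\alpha_h,\alpha_h',\beta_h,\beta_h'\in\mathbb R^m$. Let $\mathcal R$ be the definable relation
$$\Big|K(x,y)-c-\sum_h\langle\alpha'_h,\beta'_h\rangle\,\varphi(\langle\alpha_h,\beta_h\rangle)\Big|\le\varepsilon .$$
Take $\delta$ and the two families from (F3).

For $\mathcal A$ in the first family, let $X(\mathcal A,\varepsilon)$ be the set of $x\in[0,1]^n$ that occur in a record of $\mathcal A$ with tolerance $\varepsilon$. For $\mathcal B$ in the second, let $Y(\mathcal B)$ be the set of $y\in[0,1]^n$ that occur in a record of $\mathcal B$. These sets form two definable families. Let $\pi_0$ be the measure that (F4) gives for them, and let $\Omega$ be its support.

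**Step 2: Replace the embeddings.** Take an expansion with error at most $\varepsilon$ on $\Omega\times\Omega$. It assigns to each point of $\Omega$ a query record with tolerance $\varepsilon$ and a key record. Every pair of these records satisfies $\mathcal R$.

Apply (F3) to the images of $\pi_0$ under these two assignments. The resulting product $\mathcal A\times\mathcal B$ meets $\mathcal R$, so it is contained in $\mathcal R$. The sets $X_\varepsilon=X(\mathcal A,\varepsilon)$ and $Y_\varepsilon=Y(\mathcal B)$ have $\pi_0$-measure at least $\delta$, and hence volume at least $\delta/2$.

By (F1), select a record in $\mathcal A$ with tolerance $\varepsilon$ for each $x\in X_\varepsilon$, and a record in $\mathcal B$ for each $y\in Y_\varepsilon$. The selections can be made definably in all the parameters. They give a new expansion whose error $E_\varepsilon$ satisfies $|E_\varepsilon|\le\varepsilon$ on all of $X_\varepsilon\times Y_\varepsilon$. Extend $E_\varepsilon$ by zero to $[0,1]^{2n}$. The functions $E_\varepsilon$ lie in one definable family.

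**Step 3: Take Taylor coefficients.** Let $\varepsilon\to0$ along a sequence. By Lemma D.1, all derivatives of $E_\varepsilon$ of order $2A$ tend to zero in measure. The sets $X_\varepsilon\times Y_\varepsilon$ have volume at least $\delta^2/4$. By (F1), we can therefore choose interior points $(x_\varepsilon,y_\varepsilon)$ near which the selected records are $C^{2A}$, and at which all these derivatives tend to zero.

Expand to order $2A$ at $(x_\varepsilon,y_\varepsilon)$ and keep bidegree $(A,A)$ in the displacements. The target contributes exactly $K$, whatever the base point. The term $c(x)$ contributes nothing, and the contribution of $E_\varepsilon$ tends to zero. Head $h$ contributes $[g_h\chi_h(f_h)]_{A,A}$. Here $f_h,g_h$ are obtained by replacing the coordinates of the records with their Taylor polynomials, so they have rank at most $m$. The polynomial $\chi_h$ is the Taylor polynomial of $\varphi$ at the value of the score at the base point. ∎

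## E. Proofs of the Main Results

**Lemma E.1.** *Let $r\ge128A^3$ and $\varphi\in\{\exp,\sigma\}$. There are a finite $\Omega\subset[0,1]^n$ and an $\varepsilon_0>0$ with the following property. If an $(H,m+1)$-expansion is within $\varepsilon_0$ of $K$ on $\Omega\times\Omega$, then (3) holds for every $t\ge1$.*

*Proof.* Suppose that $(H,m)$ violates both inequalities of (3) for some $t$. Since $H\ge1$, the second violation forces $t\le A/6$, so Appendix C applies. Using $m+1\le2m$ and $s>A/(6t)-1$, we get
$$H\big(4(m+1)\theta^{t+1}+3A^2e^{-s/6}\big)<\frac18+\frac{e^{1/6}}{10}<\frac14 .$$
Take the vocabulary of Lemma D.2 for $(H,m+1)$. If $K$ were a limit of expansions on it, then Lemma D.2, Lemma C.4, subadditivity and lower semicontinuity would give $\Gamma(K)<1/4$. This contradicts Lemma C.2. So the error on this vocabulary has a positive infimum.

Only finitely many pairs $(H,m)$ violate (3) for some $t$. Let $\Omega$ be the union of their vocabularies, and let $\varepsilon_0>0$ be smaller than all their infima. If there are no such pairs, any choice works. ∎

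*Proof of Theorem 4.1.* On the sequence $(x,y)$, the block head outputs $K(x,x)+K(x,y)$ at the first position. Put
$$Z_h(x)=b_h+e^{f_h(x,x)},\qquad\gamma_h(x)=\frac{e^{f_h(x,x)}v_h(x)}{Z_h(x)}.$$
At that position, head $h$ of the layer outputs
$$\gamma_h(x)+\big(v_h(y)-\gamma_h(x)\big)\,\sigma\big(f_h(x,y)-\ln Z_h(x)\big).\tag{6}$$
The argument of $\sigma$ has rank at most $m+1$, and its coefficient has rank at most $2\le m+1$. Summing over $h$ and subtracting $K(x,x)$ gives an $(H,m+1)$-expansion within $\varepsilon_0$ of $K$. Apply Lemma E.1. ∎

*Proof of Corollary 4.2.* Let $B=\sqrt{A\log r}$ and $t=\lceil\sqrt{A/\log r}\,\rceil$. Since $\log r\le A$, we have $B\le t\log r\le2B$ and $B/2\le A/t\le B$. Theorem 3.2(a) gives size at most $2A\cdot2^{3B}$.

For the lower bound, $r\ge(4A)^4$ implies $r/(64A^3)\ge r^{1/4}$. Theorem 4.1 then gives
$$Hm\ge\min\Big\{\frac{2^{B/4}}{64},\ \frac{e^{B/72}}{30A^2}\Big\}.$$
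This is $2^{\Omega(B)}$ because $B\ge\sqrt A$. ∎

*Proof of Theorem 5.1.* **Lower bound.** Take $\Omega$ and $\varepsilon_0$ from Lemma E.1 with $\varphi=\exp$, and suppose a readout layer has error at most $\varepsilon_0$ for the block head. Fix $x\in\Omega$. Let $\mathcal U_x\subseteq\mathbb R^\Omega$ be spanned by the constant function, the functions $e^{f_h(x,\cdot)}$, and the coordinates of $e^{f_h(x,\cdot)}v_h(\cdot)$.

Consider sequences of growing length that start with $x$ and whose empirical distributions tend to $\pi$. The head outputs at the first position converge to limits that depend only on the restriction of $\mathbb E_\pi$ to $\mathcal U_x$. The target converges to $\mathbb E_\pi K(x,\cdot)$. By continuity of $\psi_x$, any two distributions $\pi,\pi'$ that agree on $\mathcal U_x$ satisfy
$$|\mathbb E_\pi K(x,\cdot)-\mathbb E_{\pi'}K(x,\cdot)|\le2\varepsilon_0 .$$
Every vector of $\ell_1$-norm one that is orthogonal to $\mathcal U_x$ has sum zero, so it equals $(\pi-\pi')/2$ for such a pair. By $\ell_1$–$\ell_\infty$ duality, $K(x,\cdot)$ is within $\varepsilon_0$ of $\mathcal U_x$ in the supremum norm. Collecting the approximants over $x$ gives an $(H,m+1)$-expansion, and Lemma E.1 yields (3).

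**Upper bound.** Absorb $w$ into $\mathbf k_1$, and use the $2^G$ scores from the proof of Theorem 3.2(a) with $b_h=0$. Let every head's value be the concatenation of the key vectors of $M_1,\dots,M_G$. Define
$$\Psi(\zeta)=\ln\frac1L\sum_j\exp\Big(\sum_g\zeta_gM_g(\mu_i,\mu_j)\Big).$$
From head $T$, the readout obtains $\nabla\Psi(\eta\mathbf 1_T)$ by taking inner products with the query vectors. The derivatives of $\Psi$ are joint cumulants of bounded variables, so those of each fixed order are bounded uniformly over all sequences.

Finite differences therefore recover $\big(\prod_{g\in T}\partial_{\zeta_g}\big)\Psi(0)$ for every nonempty $T$, with uniform error $O(\eta)$. The target equals $\partial_{\zeta_1}\cdots\partial_{\zeta_G}e^{\Psi}$ at zero, which is a fixed polynomial in these bounded quantities. The readout evaluates that polynomial. ∎

*Proof of Remark 5.2.* Use two copies of $\Omega$, with value $0$ on the first and $4/\eta$ on the second, and use the score $\eta K$. Take $x$ from the first copy and $y$ from the second. At the first position of $(x,y)$, the softmax HFA head outputs
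$$\frac4\eta\,\sigma\big(\eta(K(x,y)-K(x,x))\big)=\frac2\eta-K(x,x)+K(x,y)+O(\eta^2).$$
The first two terms depend only on $x$. If $(H,m)$-layers approximate these heads arbitrarily well for every $\eta$, then (6) shows that $K$ is a limit of $(H,m+1)$-expansions. Lemma E.1 gives (3). ∎
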